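# Undecidability and the Spectrum of Regret Rates for Multiplayer Bandits without Collision Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study cooperative multiplayer bandits without collision information in which each player reaches only some of the arms. Rewards may depend on the player. They are determined by one of finitely many known states, chosen in each round by an oblivious adversary. When all players reach all arms and face the same rewards, Gan [Gan26] recently proved that regret $\widetilde O(\sqrt T)$ is possible. We prove three results about the general case.

(i) No algorithm can tell games with regret $O(\sqrt T)$ from games with regret $\Omega(T)$, even for fixed numbers of players, arms and states.

(ii) The minimax regret exponents of these games are exactly the limit-computable reals in $[\frac12,1]$.

(iii) One game has regret $\widetilde O(\sqrt T)$ against i.i.d. states and $T/(\log T)^{\Theta(1)}$ against an adversary. With shared randomness, the slowdown caused by an adversary is never worse than exponential.

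Every collision game we construct has regret $O(\sqrt T)$ once collisions are announced. For general finite partial monitoring, undecidability already holds with two players.

## 1 Introduction

Suppose that $m$ radios share $K$ channels and that each radio is in range of only some of them. The quality of a channel differs between radios. It is set by the state of the environment, which moves arbitrarily within a known finite list. Radios that pick the same channel get nothing, and each radio sees only its own throughput. From a full description of such a network, can we work out how quickly the radios can learn to share it?

A central learner always has regret $O(\sqrt T)$, by running Exp3 on joint actions [ACFS02]. For separate players, the answer is known when everyone reaches every arm and rewards do not depend on the player. Bubeck, Li, Peres and Sellke [BLPS20, Section 2.5] conjectured that the exponent is then at least $2/3$, and suggested that it might grow with $m$. Gan [Gan26] showed that it is $1/2$, without collision information or shared randomness.

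This calls for a criterion that says when decentralization is harmless. For one learner there is a complete theory of this kind. Every finite partial-monitoring game has minimax regret of order $0$, $\sqrt T$, $T^{2/3}$ or $T$, and linear programming identifies the case [BFP+14, LS19]. The exponent is also attained by i.i.d. states [Lat22]. We show that all three statements fail for players who interact only through unannounced collisions.

**Theorem (informal).** *For finite multiplayer bandits without collision information, learnability is undecidable. The possible regret exponents are exactly the numbers in $[\frac12,1]$ that are limits of computable sequences. Learning against an adversary can take exponentially longer than learning against i.i.d. states.*

| Setting | Minimax regret | Learnability |
|---|---|---|
| One learner, finite partial monitoring [BFP+14, LS19] | order $0$, $\sqrt T$, $T^{2/3}$ or $T$ | decidable |
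| $m$ players, full access, common rewards [Gan26] | $\widetilde O(\sqrt T)$ | always holds |
| **Finite collision games (this paper)** | **every limit-computable exponent in $[\frac12,1]$; also $T/(\log T)^{\Theta(1)}$** | **undecidable** |

*Table 1. Regret against an oblivious adversary.*

### 1.1 Model and main results

A *finite collision game* has $m$ players, $K$ arms, a nonempty access set $\mathcal A_i\subseteq[K]$ for each player, a finite state set $\mathcal X$, and rational rewards $r(x,i,a)\in[0,1]$. The game, the horizon $T$ and the clock are known to all players. The adversary fixes $x_1,\dots,x_T\in\mathcal X$ in advance. In round $t$, player $i$ picks $A_{i,t}\in\mathcal A_i$ and sees only
$$Y_{i,t}=r(x_t,i,A_{i,t})\,\mathbf 1\{A_{j,t}\ne A_{i,t}\text{ for all }j\ne i\}.$$
Let $W(x,\mathbf a)$ be the total reward of a joint action $\mathbf a\in\prod_i\mathcal A_i$ in state $x$. The regret is
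$$\max_{\mathbf a}\sum_{t=1}^TW(x_t,\mathbf a)-\mathbb E\sum_{t=1}^TW(x_t,\mathbf A_t).$$

Write $R_T$ for the minimax regret when the players have only private randomness. Write $R_T^{\rm sh}$ when they also share randomness, and $R_T^{\rm col}$ when instead each player is told whether it collided.

For i.i.d. states with an unknown law, the pseudo-regret is $T\max_{\mathbf a}\mathbb EW(x_1,\mathbf a)-\mathbb E\sum_tW(x_t,\mathbf A_t)$. Its minimax value is $S_T$ with private randomness and $S_T^{\rm sh}$ with shared randomness. Both $S_T$ and $R_T^{\rm sh}$ lie between $S_T^{\rm sh}$ and $R_T$. Implicit constants may depend on the game.

**Theorem 1 (Undecidability).** *There are fixed $m$, $K$, access sets, a state set and a constant $C$, and an algorithm that maps each Turing machine to a reward function, such that:*

*(a) if the machine does not halt on the empty input, then $R_T\le C\sqrt T$ for all $T$;*

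*(b) if it halts, then $S_T^{\rm sh}=\Omega(T)$.*

A real number is *limit-computable* if it is the limit of a computable sequence of rationals. This includes all algebraic numbers and also some uncomputable numbers.

**Theorem 2 (The set of exponents).** *For a real $\alpha$, some finite collision game has $R_T=T^{\alpha+o(1)}$ if and only if $\alpha\in[\frac12,1]$ and $\alpha$ is limit-computable. For rational $\alpha\in[\frac12,1]$, some game has $R_T=\widetilde\Theta(T^\alpha)$.*

**Theorem 3 (An exponential slowdown).** *There is a game with $16$ players and $40$ states such that $S_T=O(\sqrt{T\log T})$, while for some constants $c,C>0$ and all large $T$,*
$$\frac{cT}{\log^2T}\le R_T^{\rm sh}\le R_T\le\frac{CT\sqrt{\log\log T}}{\log^{1/4}T}.$$

**Theorem 4 (The slowdown is at most exponential).** *For every finite collision game and all integers $n\ge2$ and $h,T\ge1$,*
$$\frac{R_T^{\rm sh}}T\le\frac{S_n^{\rm sh}}n+m\sqrt{\frac{n\log|\mathcal X|}{2h}}+\frac{mn^h}T.$$
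*In particular, $R_T^{\rm sh}=o(T)$ if and only if $S_T^{\rm sh}=o(T)$.*

Finally, a *two-player partial-monitoring game* has finite action and state sets and an arbitrary rational team reward $W(x,a_1,a_2)$. After each round, each player sees only a private signal. Regret is defined as above.

**Theorem 5 (Two players).** *It is undecidable whether a two-player partial-monitoring game has $R_T=O(\sqrt T)$ or $S_T^{\rm sh}=\Omega(T)$, given that one of these holds. This is so even if the signals depend only on the state.*

**Remarks.**

1. *The missing collision information causes these effects.* All games built for Theorems 1–3 have $R_T^{\rm col}=O(\sqrt T)$ (Lemma 9).
2. *Relation to Gan's model.* The collision rule and the feedback are those of [Gan26]. Our games add restricted access and player-dependent rewards from a known finite list. As in [Gan26], a player must pick an arm in every round. The games are specially constructed, so the theorems limit what a general theory can say; they do not describe typical networks.
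3. *Shared randomness.* The lower bounds in Theorems 1, 3 and 5 allow it. The lower bound in Theorem 2 uses its absence.

### 1.2 Why charging delay to reward is not enough

Gan's players signal by colliding. The adversary can delay a message only by setting rewards to zero, which also lowers the benchmark. Two things change in our model.

First, an arm can be worthless to its occupant and valuable to a neighbor. The occupant then blocks the neighbor and cannot hear it. Such players must position themselves from their own observations alone. This is a constraint satisfaction problem with one variable for each possible vector of empirical frequencies. There are infinitely many such vectors, and they can carry a computation even though the game has no dynamics.

Second, a link can close without a distant player knowing. That player must eventually discard old information, after some waiting time. In the game of Theorem 3, the requirements on these waiting times are circular. Against i.i.d. states, Gan's charging argument still works there (Lemma 15). Against an adversary, every strategy fails noticeably at one of $\log T$ time scales.

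### 1.3 Related work

**Adversarial multiplayer bandits.** Besides [BLPS20, Gan26], see [ALK20] for announced collisions and [SS21] for adversaries with few zero rewards. These papers prove upper bounds for full access and common rewards. Our players signal by deliberate collisions, as theirs do.

**Unusual regret rates.** Lattimore [Lat22] obtained every exponent in $[\frac12,1]$ for one learner by allowing infinitely many outcomes. Our games are finite and rational. Feige, Koren and Tennenholtz [FKT14] found the rate $T/\mathrm{polylog}\,T$ for competing with stateful policies; our benchmark is a fixed action. The random scale in Theorem 4 follows their local repetition lemma and Drucker [Dru13]. Multiscale adversaries appear in [DDKP14, FKT14].

**Undecidability.** Team games of imperfect information are undecidable when moves drive a persistent state [PR79, CL22]. Here actions never affect later states. The results of [BHM+19, HY23] concern independence from set theory for infinite classes, and [AFP22] concerns the trajectories of particular learning dynamics. Coding counters by real numbers, including under strict inequalities, is familiar from hybrid systems [HR00]. Theorem 5 uses the clause-versus-variable test of [FRS94]. Theorem 2 resembles the characterization of entropies of multidimensional shifts of finite type [HM10].

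## 2 Overview of the construction and of the proofs

All our collision games come from one construction. A state contains a vector of bits. A *station* is a small group of players that sees some of the bits and displays a binary label. A *rule* says that when the frequencies of the bits satisfy certain strict linear inequalities, the labels must satisfy a clause.

Each rule has a player, its *referee*. The referee wants one of a few arms exactly when the inequalities hold, and such an arm is free exactly when the clause holds. A strategy with low regret must therefore obey the rules most of the time. Conversely, labels that obey the rules give regret $O(\sqrt T)$.

For Theorem 1, the frequencies seen by a station describe a box. Label $1$ means that the box contains the code of a reachable configuration of a counter machine. The rules push this label along the run and forbid it at the halting state.

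For Theorem 2, the machine generates a sequence of sign-estimation problems with prescribed gaps and variances. One station must solve them from costly samples. The relation between gap and variance sets the exponent.

For Theorem 3, five rules make a station's behavior at time scale $2^j$ carry over to scale $2^{j+1}$, up to a small error. The behaviors forced at the smallest and largest scales contradict each other.

**Open problems.** What is the least number of players for which Theorem 1 holds? Which exponents occur with shared randomness? What is the correct power of $\log T$ in Theorem 3?

**Organization.** Section 3 turns rules into games. Section 4 proves Theorem 1, Section 5 proves Theorem 2, Section 6 proves Theorems 3 and 4, and Section 7 proves Theorem 5.

## 3 From rules to collision games

### 3.1 The game of a rule system

A *rule system* has finite sets $D$ of coordinates, $Q$ of stations and $\mathcal R$ of rules. Station $q$ has a *view* $D_q\subseteq D$. A rule $\rho$ has two parts:

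- a *guard*, which is a finite list $G_\rho$ of affine functions $[0,1]^D\to[-1,1]$ with rational coefficients;
- a *clause*, which is a nonempty set $C_\rho$ of literals $(q,b)\in Q\times\{0,1\}$ with distinct stations.

The *margin* of $\rho$ at $p\in[0,1]^D$ is
$$\mu_\rho(p)=\min\bigl(\{1\}\cup\{g(p):g\in G_\rho\}\bigr).$$
A label vector $\lambda\in\{0,1\}^Q$ makes $(q,b)$ *true* if $\lambda_q=b$. It *violates* $\rho$ if it makes no literal of $C_\rho$ true.

The states of the game are the pairs $x=(\xi,\sigma)\in\{0,1\}^D\times\mathcal R$. Put $s_\rho(x)=1$ if $\sigma=\rho$ and $s_\rho(x)=-1$ otherwise. Let $\bar G_\rho$ be $G_\rho$ together with $s_\rho$, all regarded as functions of $x$.

Number the states from $1$ to $|\mathcal X|$. Put $\kappa=1/(8|\mathcal X|)$, and let $\beta(x)=\frac14+4\kappa j$ for the $j$-th state $x$. For each station, fix a rational function value $\phi_q(\xi)\in(0,\frac12]$ that depends only on $\xi|_{D_q}$ and determines it. The players are as follows.

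| Player | Accessible arms and their rewards |
|---|---|
| reader of $q$ | sensor of $q$: $\phi_q(\xi)$; link of $q$: $0$ |
| keeper of $q$ | link of $q$: $1$; side arm of $q$: $0$ |
| marker of $q$ | link of $q$: $\frac12$; label arms $a_q^0,a_q^1$: $0$ |
| referee of $\rho$ | $a_q^b$ for each $(q,b)\in C_\rho$: $\beta(x)$; an own arm for each $g\in\bar G_\rho$: $\beta(x)-\kappa g(x)$ |

A referee's rewards lie in $[\frac18,\frac78]$. A referee that does not collide can read off $x$, because the values of $\beta$ are $4\kappa$ apart. The keeper makes it costly for the marker to stay on the link.

The *label* $\lambda_{q,t}$ is $1$ if the marker plays $a_q^0$ in round $t$, and $0$ otherwise. Thus a marker on a label arm leaves $a_q^b$ free exactly when $(q,b)$ is true.

At most one station is modified, in one of two ways.

- A *$k$-jammed* station, $k\ge1$, has $k$ jammers and $k$ residents. Resident $i$ has a single new arm, which pays it $1$. Jammer $i$ reaches that arm and the sensor, and all its rewards are $0$. It is *away* when it is not on the sensor.
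- A *gated* station has a gate coordinate in its view. Its marker's reward on the link is half the gate bit. The marker also reaches a *spare link* that pays it $\frac12$. The spare link has its own keeper and side arm, and the reader cannot reach it. A game with a gated station also has a *beacon*: a player with all rewards $0$ who reaches every arm and has one own arm.

The spare link and the beacon serve only to distribute random bits in Section 6.

### 3.2 What every strategy must do

Let $\omega$ collect all random seeds of all players.

**Lemma 6 (Isolation).** *Fix a strategy without collision information.*

*(a) The actions of a jammer or of the beacon depend only on the randomness available to that player.*

*(b) The label $\lambda_{q,t}$ is a function of $\omega$ and $(\xi_s|_{D_q})_{s<t}$. For a jammed station, only the rounds $s$ in which all jammers are away matter.*

*(c) If $q$ is gated and the gate bit is $0$ in rounds $t_0,\dots,t-1$, then $\lambda_{q,t}$ is a function of $\omega$ and $(\xi_s|_{D_q})_{s<t_0}$.*

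*Proof.* Jammers and the beacon observe only zeros, which gives (a).

Apart from them, only the reader, keepers and marker of $q$ reach its sensor, links and side arms. The rewards there depend only on $\xi|_{D_q}$. On a label arm the marker observes $0$ whatever the referees do. A jammed sensor shows $0$ unless all jammers are away. Induction over rounds gives (b).

While the gate bit is $0$, the marker also observes $0$ on the main link. Its observations and those of the spare keeper then depend only on their two actions and the beacon's action. Induction from round $t_0$ gives (c). ∎

To *test* $\rho$ on a schedule $p_1,\dots,p_T\in[0,1]^D$ means to set $\sigma_t=\rho$ for all $t$ and to draw all bits independently, with $\mathbb E\xi_t=p_t$. Let $J_t$ be the number of jammers away in round $t$. Write $\mu^\pm=\max\{\pm\mu,0\}$.

**Lemma 7 (Cost of violations).** *Suppose a strategy, possibly with shared randomness, has regret at most $R$ on every state sequence. In every test of a rule $\rho$,*
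$$R\ge\kappa\sum_t\Bigl[\mu_\rho(p_t)^+\Pr(\lambda_t\text{ violates }\rho)-\mu_\rho(p_t)^-\Bigr]+\frac12\sum_t\mathbb EJ_t.$$
*For a constant schedule, it suffices that $R$ bounds the pseudo-regret under every i.i.d. law.*

*Proof.* Define a joint action $\mathbf a^*$ as follows. Readers and jammers play sensors, keepers play links, and residents and the beacon play their own arms. Markers play label arms so that one fixed literal $(q,b)\in C_\rho$ is true. The referee of $\rho$ plays $a_q^b$. The referee of each $\rho'\ne\rho$ plays its arm for $s_{\rho'}$, which pays $\beta(x_t)+\kappa$.

The total expected shortfall against $\mathbf a^*$ is at most $R$. The joint action in round $t$ is independent of $x_t$. Condition on it, put $\mu=\mu_\rho(p_t)$, and compare the players in groups.

- Readers of unjammed stations, and referees of other rules, earn their largest possible reward under $\mathbf a^*$.
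- A marker and its keepers have shortfall at least $0$, and at least $\frac12$ if the marker is on a link.
- A jammed reader and the residents earn $k$ under $\mathbf a^*$. They actually earn at most $k-J_t+\frac12\mathbf 1\{J_t=k\}\le k-J_t/2$.
- The referee of $\rho$ has shortfall $0$ if it is alone on a label arm. Otherwise its expected reward is at most $\mathbb E\beta(x_t)-\kappa\mu$, so its shortfall is at least $\kappa\mu$. In both cases the shortfall is at least $-\kappa\mu^-$.

If $\lambda_t$ violates $\rho$, then either some marker is on a link or every label arm of this referee is occupied. Since $\kappa\mu^+\le\frac12$, the total shortfall is then at least $\kappa\mu^+-\kappa\mu^-+J_t/2$. Take expectations and sum over $t$. ∎

### 3.3 A strategy that obeys the rules

Let $T\ge2$ and $H=\lceil\sqrt T\rceil$. Rounds divisible by $H$ are *update rounds*. The others are *play rounds*.

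In a play round, readers play their sensors, keepers their links, and the beacon its own arm. Each marker plays the label arm that displays its current label, initially $0$. Each jammer is away with a fixed probability $\gamma$, independently in each play round. Markers choose new labels only in update rounds.

In a *standard update*, each reader sends one bit. The keeper of the main link moves to its side arm, and the marker moves to that link. The reader joins the marker exactly when it sends $0$. Referees play own arms. The marker's observation is positive exactly when the reader sends $1$ and the gate bit, if any, is $1$.

Let $\Gamma_g(t)$ be the sum of $g(x_s)$ over play rounds $s<t$, and let $\hat p_t$ be the average of $\xi_s$ over those rounds. Fix a threshold $M\ge0$. A rule $\rho$ is *urgent* at an update round $\tau$ if $\Gamma_g(\tau)>M$ for all $g\in\bar G_\rho$.

An urgent rule has $\mu_\rho(\hat p_\tau)>0$. At most one rule is urgent, since $\Gamma_{s_\rho}(\tau)>0$ means that $\sigma_s=\rho$ in most earlier play rounds.

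**Lemma 8 (Cost of obeying the rules).** *Whenever a rule is urgent, let one literal of its clause be designated, as a function of the states of earlier play rounds. Suppose that for every state sequence, outside an event of probability at most $1/T$, each update makes the designated literal true provided the referees know those states. Then the referees can play so that the regret is $O(\sqrt T+M+\gamma T)$. The constant depends only on $m$ and $K$.*

*Proof.* Each referee follows a perturbed leader [KV05]. Its options are the functions $g\in\bar G_\rho$ and one further option, *claim*. It draws independent variables $Z_g,Z_0$ uniformly from $[0,H]$. In play round $t$, option $g$ has score $Z_g-\Gamma_g(t)$, and claim has score $Z_0-M-3H$. The referee takes the option with the highest score.

If claim leads, then $\Gamma_g(t)\ge M+2H$ for all $g\in\bar G_\rho$. Hence an update round has occurred, and $\rho$ was urgent at the latest one. The referee plays the arm of the literal designated then. No other referee claims in this round. Outside the failure event, induction shows that referees never collide in play rounds, so they know the states of those rounds.

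Relative to $\beta(x_t)$ and in units of $\kappa$, option $g$ gains $-g(x_t)$ and claim gains $0$. A referee who could use the next round's leader would lose, against the best fixed option, at most the spread of the initial scores. This spread is at most $M+4H$.

The leader changes in a round only if two scores are within $2$. For each pair of options this has probability at most $4/H$, and a change costs at most $2$. So the referee loses $O(M+H+T/H)$ in expectation against its best option.

Over the play rounds, a fixed joint action gives each referee at most the total of its best option. Per round, it gives an unjammed reader at most its sensor reward, a marker and its keepers at most $1$ per keeper, and a jammed reader and the residents at most $k$. Our strategy earns these amounts, less at most $J_t$. Finally, update rounds cost at most $mT/H$, and the failure event costs $O(1)$. ∎

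**Lemma 9 (Announced collisions).** *The game of every rule system has $R_T^{\rm col}=O(\sqrt T)$.*

*Proof.* Take $M=\gamma=0$ and designate the first literal of the urgent rule. In an update round, all markers stay on their label arms. The urgent rule's referee plays the arm of the designated literal, and the other referees play own arms. A marker that is told it collided moves to its other label arm. This makes the literal true, so Lemma 8 applies. ∎

## 4 Simulating a counter machine

A *counter machine* has a finite set of control states, $d$ counters with values in $\{0,1,2,\dots\}$, and an initial configuration $(q_0,c_0)$. Its program is a partial map $(q,I)\mapsto(q',\Delta)$. Here $I\subseteq[d]$ is the set of counters that are zero. The vector $\Delta\in\{-1,0,1\}^d$ is added to the counters, and $\Delta_i\ge0$ for $i\in I$. By inserting intermediate states we may assume $q'\ne q$.

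Code a counter value $c$ by $z(c)=2^{-c-1}$. Create one station for each control state, with pairwise disjoint views. Station $q$ has $2d$ coordinates. We write their values at $p$ as $\ell_{q,i},u_{q,i}$ for $i\in[d]$, and regard them as the lower and upper ends of a box. The *machine rules* are of two kinds.

**Start rule.** The clause is $\{(q_0,1)\}$. The guard consists of $z(c_{0,i})-\ell_{q_0,i}$ and $u_{q_0,i}-z(c_{0,i})$ for all $i$.

**Step rule for $(q,I)\mapsto(q',\Delta)$.** The clause is $\{(q,0),(q',1)\}$. The guard consists of
$$\ell_{q,i}-\tfrac14\quad(i\in I),\qquad \tfrac12-u_{q,i}\quad(i\notin I),$$
$$\tfrac12\bigl(2^{-\Delta_i}\ell_{q,i}-\ell_{q',i}\bigr),\qquad\tfrac12\bigl(u_{q',i}-2^{-\Delta_i}u_{q,i}\bigr)\qquad(i\in[d]).$$

Let $\mathcal C_T$ be the set of configurations of the run, up to and including the first one in which a counter exceeds $\log_2T$. If there is none, take the whole run. This set has $O(\log^dT)$ elements. Put $f_q(p)=1$ if some $(q,c)\in\mathcal C_T$ satisfies
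$$\ell_{q,i}\le z(c_i)\le u_{q,i}\qquad\text{for all }i,$$
and $f_q(p)=0$ otherwise. Call such a configuration a *witness*. Note that $f_q$ depends only on the view of $q$.

**Lemma 10 (Consistent labels).** *Let $p$ be an average of at most $T$ binary vectors. Then $(f_q(p))_q$ violates no machine rule whose margin at $p$ is positive.*

*Proof.* For the start rule, the initial configuration is a witness.

For a step rule, suppose $f_q(p)=1$, with witness $(q,c)$. The guard gives $z(c_i)>\frac14$ for $i\in I$ and $z(c_i)<\frac12$ for $i\notin I$. So $I$ is the set of zero counters, and the next configuration is $(q',c+\Delta)$.

The guard also gives $\ell_{q,i}>0$. Hence $z(c_i)\ge1/T$ and $c_i\le\log_2T$ for all $i$, so the next configuration lies in $\mathcal C_T$. Finally,
$$\ell_{q',i}<2^{-\Delta_i}\ell_{q,i}\le z(c_i+\Delta_i)\le2^{-\Delta_i}u_{q,i}<u_{q',i},$$
so $f_{q'}(p)=1$. ∎

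For the converse, let $(q_s,c_s)_{s=0}^L$ be an initial part of the run in which all counters are at most $n$. Define the box $B_s$ for station $q_s$ by
$$\ell_i=(1-\delta_s)z(c_{s,i}),\qquad u_i=(1+\delta_s)z(c_{s,i}),\qquad\delta_s=\frac{s+1}{4(L+1)}.$$
Let $\pi_s$ be the expected fraction of rounds in which $q_s$ has label $1$ when its bits are independent with constant means $B_s$. By Lemma 6(b), this does not depend on the rest of the state. Put $\eta=2^{-n}/(16(L+1))$.

**Lemma 11 (Labels follow the run).** *The start rule has margin at least $\eta$ at $B_0$. The step rule used at time $s$ has margin at least $\eta$ at $(B_s,B_{s+1})$. A strategy with pseudo-regret at most $R$ under every i.i.d. law satisfies*
$$1-\pi_L\le\frac{(L+1)R}{\kappa\eta T}.$$

*Proof.* The start guard has values $\delta_0z(c_{0,i})\ge\eta$. Since $\delta_s\le\frac14$, the first two kinds of functions in a step guard are at least $\frac38-\frac14$ and $\frac12-\frac5{16}$, respectively. The other two kinds equal $z(c_{s+1,i})/(8(L+1))\ge\eta$.

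Test each of these rules on the corresponding constant schedule, with all other means $0$. The expected fraction of violations is $1-\pi_0$ for the start rule, and at least $\pi_s-\pi_{s+1}$ for step $s$. By Lemma 7, each of these $L+1$ quantities is at most $R/(\kappa\eta T)$. Add them. ∎

*Proof of Theorem 1.* By [Min67], there is a fixed counter program with a halting state, and a computable map from Turing machines to initial configurations, such that the run reaches the halting state exactly when the Turing machine halts on the empty input. Take its machine rules. Add a *halting rule* with empty guard and clause $\{(q_{\rm halt},0)\}$. Only the coefficients of the start guard depend on the Turing machine, so the players, arms, access sets and states are fixed.

Suppose the run never halts. Then $f_{q_{\rm halt}}=0$ everywhere. In each update round $\tau$, let the reader of $q$ send $f_q(\hat p_\tau)$ by a standard update, and let the marker adopt this bit as its label. By Lemma 10, these labels make some literal of the urgent rule true. Designate the first such literal. Lemma 8 with $M=\gamma=0$ gives (a).

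Suppose the run halts after $L$ steps, and let $n$ bound its counters. Take any strategy, possibly with shared randomness, whose pseudo-regret is at most $R$ under every i.i.d. law. Testing the halting rule on $B_L$ gives $\pi_L\le R/(\kappa T)$. Together with Lemma 11, this yields $R\ge\kappa\eta T/(L+2)$, which is (b). ∎

## 5 The set of exponents

### 5.1 A game with a prescribed exponent

Fix a limit-computable $\alpha\in[\frac12,1)$ and write
$$\frac1{1-\alpha}=k+1+\theta,\qquad k\in\{1,2,\dots\},\quad\theta\in[0,1).$$
Then $\theta$ is limit-computable.

**Lemma 12 (A machine for $\theta$).** *There is a counter machine that visits a control state $o$ infinitely often and has the following properties. At the $n$-th visit, its first two counters hold $n$ and an integer $\psi(n)\in[0,n]$, where $\psi(n)/n\to1-\theta$. No counter exceeds $n$ up to that visit, and the visit occurs within $O(n^d)$ steps. For rational $\theta$ we may take $\psi(n)=\lfloor(1-\theta)n\rfloor$.*

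*Proof.* Counter machines compute all computable functions [Min67]. So some machine $E$, started from zero counters, successively outputs pairs of counter values $(a,b)$ with $0\le a\le b$, $b\ge1$ and $a/b\to1-\theta$.

Our machine starts from zero counters and works in stages. Stage $n$ raises the first counter to $n$ and clears the others. It then simulates $n$ steps of $E$ and keeps the last output pair, or $(0,1)$ if there is none. A step changes each counter by at most one, so all values stay at most $n$.

Next, two nested loops of lengths $n$ and $a$ advance a counter modulo $b$ and increment the second counter at each wraparound. This computes $\psi(n)=\lfloor na/b\rfloor$ with all counters at most $n$. The stage ends with one visit to $o$. For rational $\theta$, omit $E$ and keep $a$, $b$ and the residue in the control state.

No configuration repeats, since otherwise the run would be periodic. This bounds the number of steps. ∎

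Take the machine rules of this machine. Add a $k$-jammed station $*$ with two new coordinates, whose values we write as $y_+,y_-$. For each sign $s\in\{+,-\}$, add a *sign rule* with guard
$$\tfrac12\bigl(y_s-y_{-s}-u_{o,1}\bigr),\qquad\ell_{o,2}-\tfrac18(y_++y_-)$$
and clause $\{(o,0),(*,\mathbf 1\{s=+\})\}$.

**Proposition 13 (Regret of this game).** *The game has $R_T=T^{\alpha+o(1)}$. If $\alpha$ is rational, it has $R_T=\widetilde\Theta(T^\alpha)$.*

*Proof.* *Upper bound.* Fix $\theta'\in(\theta,1)$, or take $\theta'=\theta$ if $\theta$ is rational. By Lemma 12, there is a constant $C_0$ with $z(\psi(n))\le C_0z(n)^{1-\theta'}$ for all $n$. For large $T$, set
$$\gamma=\left(\frac{48C_0\log T}T\right)^{1/(k+1+\theta')},\qquad M=\gamma T.$$

Use standard updates, with machine stations sending $f_q(\hat p_\tau)$. The reader of $*$ sees its two bits in each play round independently with probability $\gamma^k$. It sends $1$ exactly when the sum of $\xi_+-\xi_-$ over the play rounds it has seen is positive.

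An urgent machine rule is satisfied, by Lemma 10; designate its first true literal. Suppose the rule for $+$ is urgent at $\tau$; the other sign is symmetric. If $f_o(\hat p_\tau)=0$, designate $(o,0)$. Otherwise designate $(*,1)$. In that case there is a witness, say the $n$-th visit to $o$.

Let $t$ be the number of earlier play rounds, and let $N_\pm$ count the ones of $\xi_\pm$ in them. Urgency and the witness give
$$F:=N_+-N_-\ge t\,z(n)+M,\qquad V:=N_++N_-\le8t\,z(\psi(n)).$$
Therefore
$$\frac{F^2}V\ge\frac{(t\,z(n))^{1-\theta'}M^{1+\theta'}}{8C_0\,t\,z(n)^{1-\theta'}}\ge\frac{\gamma^{1+\theta'}T}{8C_0}.$$

The reader's sum has mean $\gamma^kF$ and variance at most $\gamma^kV$, and $F\le V$. By Bernstein's inequality, it is nonpositive with probability at most
$$\exp\bigl(-\gamma^kF^2/(3V)\bigr)\le T^{-2}.$$
A union bound over update rounds and Lemma 8 give regret $O(\sqrt T+\gamma T)$. This proves the upper bound for rational $\theta$. In general, let $\theta'$ decrease to $\theta$.

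*Lower bound.* Fix a strategy with private randomness and worst-case regret $R$. Put
$$n=\lceil(1-\alpha)\log_2T\rceil,\qquad\varepsilon=z(n),\qquad v=z(\psi(n)).$$
For large $T$ we have $\varepsilon\le v\le\frac18$, because $\theta<1$. Apply Lemma 11 to the run up to the $n$-th visit to $o$. We show that the two inequalities
$$\frac{(L+1)R}{\kappa\eta T}\le\frac18,\qquad16T\left(\frac{100R}T\right)^k\frac{\varepsilon^2}v\le\frac18\tag{1}$$
cannot both hold. Suppose they do. The first gives $\pi_L\ge\frac78$ and $R\le\kappa\varepsilon T/64$.

By Lemma 6(a), the jammers act independently of each other and of the states. The test of the start rule in Lemma 11 and Lemma 7 give $\sum_t\mathbb EJ_t\le2R$. Call round $t$ *quiet* if $\mathbb EJ_t\le100R/T$. At most $T/50$ rounds are not quiet. In a quiet round, all jammers are away with probability at most $(100R/T)^k$.

For each sign $s$, test its rule on the following schedule.

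- Station $o$ has constant means $B_L$, so $u_{o,1}=\frac54\varepsilon$ and $\ell_{o,2}=\frac34v$.
- In quiet rounds, $y_s=2v+\varepsilon$ and $y_{-s}=2v-\varepsilon$.
- In other rounds, $y_+=y_-=2v$.

All other means are $0$. The margin is at least $\varepsilon/4$ in quiet rounds and at least $-\varepsilon$ in the others.

For Bernoulli laws, $\mathrm{KL}(a\,\|\,b)\le(a-b)^2/(b(1-b))$. So the divergence between the two tests, for the two bits of one quiet round, is at most $16\varepsilon^2/v$. By Lemma 6(b), station $*$ depends only on $\omega$ and on its bits in rounds where all jammers are away. Conditioning on $\omega$ and using (1), the divergence between the two laws of these data is at most $\frac18$. By Pinsker's inequality, their total variation distance is at most $\frac14$.

Thus, in each round, the probabilities that $*$ shows the wrong sign in the two tests add up to at least $\frac34$. In one of the tests, its sign is wrong in at least $\frac38T$ rounds in expectation. Since $\pi_L\ge\frac78$, the tested rule is violated in at least $T/4$ rounds in expectation. Lemma 7 gives
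$$R\ge\kappa\varepsilon T\left[\frac14\Bigl(\frac14-\frac1{50}\Bigr)-\frac1{50}\right]>\frac{\kappa\varepsilon T}{30},$$
a contradiction.

So one inequality in (1) fails. Since $L=O(n^d)$, there is a constant $c>0$ with
$$R\ge cT\min\left\{\frac{2^{-n}}{n^{2d}},\ \left(\frac{2^{2n-\psi(n)}}T\right)^{1/k}\right\}.$$
Now $T=\Theta(2^{(k+1+\theta)n})$ and $\psi(n)=(1-\theta)n+o(n)$, so the right side is $T^{\alpha+o(1)}$. For rational $\theta$, the error $o(n)$ is $O(1)$, and the right side is $\Omega(T^\alpha/\log^{2d}T)$. ∎

### 5.2 Proof of Theorem 2

Proposition 13 realizes every limit-computable $\alpha\in[\frac12,1)$. Theorem 1(b) realizes $\alpha=1$.

Conversely, suppose $R_T=T^{\alpha+o(1)}$. Then $\alpha\le1$, since $R_T\le mT$. Also, no joint action is optimal in every state, since otherwise $R_T=0$. The standard argument (cf. [ABPS13]) now gives $\alpha\ge\frac12$, as follows.

Let $\mathbf a$ be optimal under the uniform law on $\mathcal X$, and let $x$ be a state in which it is not optimal. Move along the segment from the uniform law to the point mass at $x$, and stop at the last law $P$ under which $\mathbf a$ is optimal. This law has full support. Some $\mathbf b$ is also optimal under $P$ and is strictly better just beyond it. Hence $W(\cdot,\mathbf a)-W(\cdot,\mathbf b)$ has mean zero and positive variance under $P$.

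With i.i.d. states of law $P$, no strategy earns more than $\mathbf a$ in expectation. By the central limit theorem, the better of $\mathbf a$ and $\mathbf b$ in hindsight earns $\Omega(\sqrt T)$ more. So $R_T=\Omega(\sqrt T)$.

Finally, for fixed $T$, each player has finitely many deterministic strategies. Thus $R_T$ is the minimum, over a product of simplices, of the maximum of finitely many explicit polynomials with rational coefficients. A grid search computes it to any accuracy. Rational approximations of $\log(1+R_T)/\log T$ to within $1/T$ form a computable sequence with limit $\alpha$. ∎

## 6 The cost of adversarial jamming

Consider a system with three coordinates, and write
$$u=p_1-\tfrac12,\qquad v=p_2-\tfrac12,\qquad w=p_3.$$
Station $\mathsf U$ views coordinate 1. Station $\mathsf V$ views coordinate 2. Station $\mathsf B$ views coordinates 2 and 3 and is gated by coordinate 3. We use the name of a station for its label. Each of the five guards is a single function.

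| Rule | Guard | Clause |
|---|---|---|
| 1 | $u$ | $\mathsf U=1$ |
| 2 | $-u$ | $\mathsf U=0$ |
| 3 | $v$ | $\mathsf V=1$ |
| 4 | $(w-u)/2$ | $\mathsf U=0$ or $\mathsf V=0$ or $\mathsf B=1$ |
| 5 | $u-v$ | $\mathsf B=0$ or $\mathsf U=1$ |

The game has $8\cdot5=40$ states. Its $16$ players are three for each station, the spare keeper, the beacon and five referees.

### 6.1 A lower bound across all time scales

**Proposition 14 (Adversarial lower bound).** *This game has $R_T^{\rm sh}=\Omega(T/\log^2T)$.*

*Proof.* Fix a strategy with worst-case regret $R$. Put
$$\delta=\frac R{\kappa T},\qquad j_*=\lceil\log_2T\rceil,\qquad\varepsilon=\frac1{64(j_*+2)}.$$
We test rules on random schedules that are independent of $\omega$. Means that are not specified are arbitrary constants. Averaging Lemma 7 over the schedule gives
$$\sum_t\mathbb E\bigl[\mu_\rho(p_t)^+\mathbf 1\{\lambda_t\text{ violates }\rho\}\bigr]\le\delta T+\sum_t\mathbb E\mu_\rho(p_t)^-.\tag{2}$$

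At *scale* $j$, round $t$ belongs to block $i_j(t)=\lceil t/2^j\rceil$. For a sequence $\zeta$ of independent fair bits, define the schedule
$$u^{j,\zeta}_t=\begin{cases}\frac12,&\zeta_{i_j(t)}=1,\\-\varepsilon,&\zeta_{i_j(t)}=0.\end{cases}$$
Under this schedule, put
$$e_j(t)=\Pr(\mathsf U_t=1\mid\zeta_{i_j(t)}=0),\qquad e_j=\frac1T\sum_te_j(t).$$
By Lemma 6(b), these numbers do not depend on the tested rule or on the other coordinates.

*The extreme scales.* Test rule 1 on $u^{0,\zeta}$. The label $\mathsf U_t$ is independent of $\zeta_t$, so (2) gives
$$1-e_0\le4\delta+2\varepsilon.\tag{3}$$
Scale $j_*$ has a single block. Testing rule 2 on the constant schedule $u=-\varepsilon$ therefore gives
$$e_{j_*}\le\delta/\varepsilon.\tag{4}$$

*Adjacent scales.* Fix $j<j_*$ and a parity $c\in\{0,1\}$. Let $I$ be the set of rounds with $i_j(t)\equiv c\pmod2$. Let $\zeta'$ be a second, independent sequence of fair bits, and set
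$$w_t=\zeta_{i_j(t)},\qquad v_t=\begin{cases}\frac12,&t\in I\text{ and }\zeta'_{i_{j+1}(t)}=1,\\-2\varepsilon,&\text{otherwise}.\end{cases}$$
For $t\in I$ and $b\in\{0,1\}$, let $E_t^b$ be the event that $\zeta_{i_j(t)}=0$ and $\zeta'_{i_{j+1}(t)}=b$. It has probability $\frac14$.

The bit $\zeta'_{i_{j+1}(t)}$ affects the view of $\mathsf B$ only within the scale-$j$ block of $t$. On either event, the gate bit is $0$ throughout that block. By Lemma 6(c),
$$\Pr(\mathsf B_t=1\mid E_t^1)=\Pr(\mathsf B_t=1\mid E_t^0)=:\chi(t).$$
Put $\nu(t)=\Pr(\mathsf V_t=0\mid E_t^1)$. We run three tests with these schedules for $v$ and $w$. By Lemma 6(b), $\chi$ and $\nu$ are the same in all three.

First test rule 3. The margin is $\frac12$ on $E_t^1$ and is never below $-2\varepsilon$. By (2),
$$\sum_{t\in I}\nu(t)\le(8\delta+16\varepsilon)T.$$

Next test rule 4 with $u=u^{j,\zeta}$. The margin is always positive and equals $\varepsilon/2$ on $E_t^1$. Given $E_t^1$, the violation probability is at least $e_j(t)-\nu(t)-\chi(t)$. Hence
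$$\sum_{t\in I}\bigl(e_j(t)-\nu(t)-\chi(t)\bigr)\le8\delta T/\varepsilon.$$

Last, test rule 5 with $u=u^{j+1,\zeta'}$. The margin is always nonnegative and equals $\varepsilon$ on $E_t^0$. Given $E_t^0$, the violation probability is at least $\chi(t)-e_{j+1}(t)$. Hence
$$\sum_{t\in I}\bigl(\chi(t)-e_{j+1}(t)\bigr)\le4\delta T/\varepsilon.$$

Adding the three bounds for both parities gives
$$e_j-e_{j+1}\le40\delta/\varepsilon+32\varepsilon.\tag{5}$$

*Summing over scales.* Add (3), (4), and (5) for all $j<j_*$. This gives $1\le(j_*+2)(40\delta/\varepsilon+32\varepsilon)$. By the choice of $\varepsilon$, we get $\delta\ge1/(5120(j_*+2)^2)$. ∎

### 6.2 Independent states

**Lemma 15 (Stochastic upper bound).** *In this game, a deterministic strategy has pseudo-regret $O(\sqrt{T\log T})$ under every i.i.d. law.*

*Proof.* Use play rounds and standard updates, and put $\Lambda=2\sqrt{T\log T}$. The reader of $\mathsf U$ sends $0$ until the first update round at which the sum of $\xi_{s,1}-\frac12$ over earlier play rounds exceeds $\Lambda$. From that round on it sends $1$. The readers of $\mathsf V$ and $\mathsf B$ do the same with $\xi_{s,2}$. Each marker switches permanently to label $1$ at its first positive observation.

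In play round $t$, the referee of $\rho$ checks whether $\Gamma_g(t)>0$ for all $g\in\bar G_\rho$ and some literal of $C_\rho$ is true. If so, it plays that literal's arm. Otherwise it plays the own arm with least $\Gamma_g(t)$. At most one referee plays a label arm, and the labels are functions of earlier states. By induction, referees never collide and always know the labels.

Fix the law of the states, and let $p=\mathbb E\xi_1$. Put $\iota_n=2\sqrt{(\log T)/n}$. Consider the event that, for every $n$, the averages over the first $n$ play rounds of all bits and all functions in $\bigcup_\rho\bar G_\rho$ are within $\iota_n$ of their means. By Hoeffding's inequality it fails with probability $O(1/T)$, which costs $O(1)$. We work on this event.

Let $\bar\mu=\min_{g\in\bar G_\rho}\mathbb Eg(x_1)\le\mu_\rho(p)$. After $n\ge1$ play rounds, measure the referee's mean loss against its best arm in units of $\kappa$. On a label arm the loss is at most $\iota_n$. On the chosen own arm it is at most $\bar\mu^++2\iota_n$. If some $\Gamma_g(t)\le0$, then $\bar\mu\le\iota_n$. So the loss is always at most
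$$3\iota_n+\mu_\rho(p)^+\mathbf 1\{\lambda_t\text{ violates }\rho\}.$$
The terms $\iota_n$ add up to $O(\Lambda)$. The stations lose nothing in play rounds, and update rounds cost $O(\sqrt T)$. It remains to bound the violation terms.

If $u\le0$, then $\mathsf U$ never switches. If $u>0$, it switches within $O(\Lambda/u)$ rounds. The same holds for $\mathsf V$ and $v$. Thus rule 2 contributes nothing, and rules 1 and 3 contribute $O(\Lambda)$.

Rule 5 is violated only after $\mathsf B$ switches, which requires $v>0$. A positive margin then satisfies $0<u-v<u$. Violations end when $\mathsf U$ switches, so this rule contributes $O(\Lambda)$.

Rule 4 is violated only if $u>0$, in which case its margin is less than $w/2$. We may therefore assume $w>0$. Violations occur only between the switches of $\mathsf V$ and $\mathsf B$. This wait ends at the first update round whose gate bit is $1$, so its unconditional expected length is at most $H/w$. The contribution is at most $H/2$. This last step is the charging argument of [Gan26]. ∎

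### 6.3 From independent states to an adversary

*Proof of Theorem 4.* Play arbitrarily in the last $T\bmod n^h$ rounds, at cost at most $mn^h$. If no rounds remain, we are done. For $0\le j\le h$, divide the remaining rounds into consecutive *level-$j$ blocks* of length $n^j$.

Fix the state sequence. Let $P_I$ be the empirical law of the states in a block $I$, and let $\Phi_j\in[0,\log|\mathcal X|]$ be the average entropy of $P_I$ over level-$j$ blocks. If a level-$j$ block $I$ consists of the level-$(j-1)$ blocks $I_1,\dots,I_n$, put
$$k_I=\sum_{i=1}^n\mathrm{KL}(P_{I_i}\|P_I)=n\,\mathrm{Ent}(P_I)-\sum_{i=1}^n\mathrm{Ent}(P_{I_i}).$$
The average of $k_I$ over level $j$ is $n(\Phi_j-\Phi_{j-1})$. Averaging also over $j\in[h]$ gives at most $n\log|\mathcal X|/h$.

The players share a uniform level $j\in[h]$ and independent uniform shifts $s_1,\dots,s_n$ modulo $n^{j-1}$. In each level-$j$ block $I$, and for each residue $a$ modulo $n^{j-1}$, form a *thread* from the round at position $a+s_i$ of $I_i$, for $i=1,\dots,n$. The threads partition $I$. On each thread, run a fresh copy of a strategy that attains $S_n^{\rm sh}$.

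Given $j$, $I$ and $a$, the states along the thread have law $P_{I_1}\otimes\dots\otimes P_{I_n}$. By Pinsker's inequality, this is within $\sqrt{k_I/2}$ of $P_I^{\otimes n}$ in total variation. A thread's reward lies in $[0,mn]$, so its expectation is at least
$$n\max_{\mathbf a}\mathbb E_{x\sim P_I}W(x,\mathbf a)-S_n^{\rm sh}-mn\sqrt{k_I/2}.$$
Summed over all threads, the first terms are at least the reward of any fixed joint action on these rounds. There are at most $T/n$ threads. Averaging over $j$ and applying Jensen's inequality proves the bound.

For the last claim, use $S_T^{\rm sh}\le R_T^{\rm sh}$ in one direction. In the other, let $T$, then $h$, then $n$ tend to infinity. ∎

*Proof of Theorem 3.* Proposition 14 and Lemma 15 give everything except the upper bound on $R_T$.

Let $n$ be the largest power of two at most $\sqrt{\log T}$. Let $h$ be the largest power of two with $n^h\le\sqrt T$. Use the construction of Theorem 4 with the deterministic strategy of Lemma 15 on each thread. Its regret per round is
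$$O\left(\sqrt{\frac{\log n}n}+\sqrt{\frac{n\log n}{\log T}}+\frac1{\sqrt T}\right)=O\left(\frac{\sqrt{\log\log T}}{\log^{1/4}T}\right).$$

The level and the shifts require only $O(\log^{3/2}T)$ fair bits. The beacon draws them privately and first sends them to each other player in turn. The recipient plays an arm that pays it a positive reward in every state: a sensor for a reader, a link for a keeper, an ungated link for a marker, and an own arm for a referee. The remaining players avoid this arm, which is possible because each reaches at least two arms. The beacon sends a bit by colliding or not.

This opening phase costs $O(\log^{3/2}T)$. The construction then runs on the remaining rounds, with no shared randomness. ∎

## 7 Two players with general feedback

*Proof of Theorem 5.* Take the rule system from the proof of Theorem 1, with its state set $\mathcal X$. Its views are disjoint. Every guard function is $2$-Lipschitz in the maximum norm, because it is affine and maps the cube into $[-1,1]$.

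A state of the new game consists of $x=(\xi,\sigma)\in\mathcal X$, a bit $e$, and a station called the *tag*. Alice sees $e$, the tag, and the part of $\xi$ in the tag's view. Bob sees $x$ and $e$. Their actions have several components.

- For each station $q$, Alice either announces a label and earns $0$, or abstains and earns $\mathbf 1\{\text{tag}\ne q\}-e$.
- For each rule $\rho$, Bob either claims a literal of $C_\rho$ and earns $0$, or picks $g\in\bar G_\rho$ and earns $2e-g(x)$.

The team reward is the sum of all earnings, minus $1$ if some claimed literal contradicts an announced label.

*The machine does not halt.* In each component, use the perturbed leader of Lemma 8 with $M=0$, treating every round as a play round. The option that earns $0$ plays the role of claim. Each player can compute the earnings of all its options, so each component loses $O(\sqrt T)$ against its best option. It remains to avoid contradictions.

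Let $\hat p$ and $\hat e$ be the averages of $\xi$ and $e$ before round $t$. Call $p'$ *nearby* if it is an average of $t-1$ binary vectors and $\|p'-\hat p\|_\infty\le\hat e$.

Alice announces a label for $q$ only when the fraction of earlier rounds with another tag is below $\hat e$. She replaces the bits she missed by zeros and announces $f_q$ of the resulting average. This equals $f_q(p')$ for a nearby $p'$.

Bob claims for $\rho$ only when $g(\hat p)>2\hat e$ for all $g\in G_\rho$. Then $\rho$ has positive margin at every nearby point. Some literal of $C_\rho$ is true under $(f_q(p'))_q$ for all nearby $p'$. Otherwise, since views are disjoint, one nearby point would make all its literals false, contrary to Lemma 10 and $f_{q_{\rm halt}}=0$. Bob claims such a literal. No contradiction occurs, so $R_T=O(\sqrt T)$.

*The machine halts.* Take $L$, $\eta$ and the boxes $B_s$ of Lemma 11. Fix a strategy with pseudo-regret at most $R$ under every i.i.d. law, and put $\delta=4R/(\eta T)$. Let $e$ be independent of $\xi$, with mean $\eta/4$.

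Consider one of the $L+2$ tests from the proof of Theorem 1(b), for a rule $\rho$. Fix $(q,b)\in C_\rho$ and keep the tag equal to $q$. Consider the joint action in which Bob claims $(q,b)$ and picks $s_{\rho'}$ for each $\rho'\ne\rho$, while Alice announces $b$ for $q$ and abstains elsewhere. It maximizes every component in expectation and has no contradiction.

Against it, making no claim for $\rho$ costs at least $\eta/2$, abstaining on $q$ costs $\eta/4$, and a contradiction costs $1$. Each of these events therefore occurs in an expected fraction at most $\delta$ of the rounds.

Let $\pi(q,b)$ be the expected fraction of rounds in which Alice announces $b$ for $q$ under tag $q$. It depends on the test only through the box of $q$. Bob claims $(q,b)$ in an expected fraction at most $\pi(q,b)+2\delta$ of the rounds. His behavior does not depend on the tag, and clauses have at most two literals. Hence
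$$\sum_{(q,b)\in C_\rho}\pi(q,b)\ge1-5\delta.$$

Write $\pi_s$ for $\pi(q_s,1)$ under the box $B_s$. The tests give $\pi_0\ge1-5\delta$, then $\pi_{s+1}\ge\pi_s-5\delta$ for each $s<L$, and finally $\pi_L\le5\delta$. So $\delta\ge1/(5(L+2))$, and $S_T^{\rm sh}=\Omega(T)$.

The game is computable from the Turing machine, and the halting problem is undecidable. ∎
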